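\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={16cm,22cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Span}{span}

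\title{A Dichotomy for the Displayed Quartets of Phylogenetic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the equivariant substitution models under which the quartets displayed by a phylogenetic network of arbitrary level are generically identifiable in the displayed tree model. For each model, either a single polynomial of degree at most two decides whether a quartet is displayed, or two planar networks with different circular orders share a neighborhood of every distribution on a quartet tree. The CFN, Jukes--Cantor, and both Kimura models are of the first kind. The strand symmetric and general Markov models are of the second kind. For every equivariant model we also find generators for the ideal of all invariants forced by the absence of a quartet on four leaves. Under the general Markov model, the rank conditions at cut edges are shown to be the only algebraic constraints that follow from the tree of blobs and the circular orders of the blobs.
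\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories that include hybridization or gene transfer. In the \emph{displayed tree model}, each site of an alignment picks one parent at every reticulation and then evolves along the resulting tree. Most identifiability theorems for this model assume that the true network is simple. Level-1 networks have been treated under group-based models \cite{GrossLong,Gross21,Brits}, and recently under general equivariant models \cite{Casanellas}. In practice the level is unknown, so one would like to know what sequences can reveal when nothing is assumed about it.

The natural candidate is the set of quartet trees that the network displays. This set determines the tree of blobs, and the circular order of the taxa around each outer-labeled planar blob \cite{Rhodes}. Englander et al.\ \cite{Englander} proved that the displayed quartets of any network are identifiable under the Jukes--Cantor (JC) and Kimura 2-parameter (K2P) models. Their proof uses linear invariants of the kind discovered by Lake \cite{Lake}. No such invariants exist for the Cavender--Farris--Neyman (CFN), Kimura 3-parameter (K3P), strand symmetric (SSM), or general Markov (GMM) models. For unrestricted mixtures on trees, \v{S}tefankovi\v{c} and Vigoda \cite{SV} showed that a model either has a linear test or has nonidentifiable mixtures, and that CFN and K3P have nonidentifiable mixtures.

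A network distribution is a special kind of mixture, since the choices at different reticulations are independent. Sullivant \cite{Sullivant} expressed this by viewing the displayed tree model as a graphical model on a directed acyclic graph (DAG), in which the conditional distribution of a vertex is additive in its parents. He used local modifications of the DAG to remove stacked reticulations and $2$-blobs, and he derived rank conditions on flattenings that hold at any level.

Here we use this point of view to settle the identifiability of displayed quartets for every equivariant model. Our main result, Theorem \ref{thm:dichotomy}, says that there are only two possibilities. Either one polynomial of degree at most two detects the displayed quartets of all networks, or networks with different quartets and different circular orders share open sets of distributions. The first case includes CFN and K3P, and the second includes SSM and GMM. Behind the dichotomy is a complete list of generators for the invariants of a missing quartet (Theorem \ref{thm:ideal}). For SSM and GMM we prove a stronger statement on any number of leaves (Theorem \ref{thm:gmm}). For GMM it gives a converse to Sullivant's rank conditions at cut edges (Corollary \ref{cor:blobs}).

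\begin{ex}\label{ex:intro}
Figure \ref{fig:ladders} shows two networks obtained from the tree $12|34$ by adding transfers between neighboring lineages. The left one displays $12|34$ and $14|23$, and the right one displays $12|34$ and $13|24$. Neither has a stacked reticulation or a $2$-blob. Under K3P, for each $g\neq0$, the polynomial
\[
q_{gggg}-q_{gg00}\,q_{00gg}-q_{g00g}\,q_{0gg0}+q_{g0g0}\,q_{0g0g}
\]
in the Fourier coordinates vanishes on the left model and not on the right one, however often the pattern of transfers is repeated.

Under GMM, once the pattern is repeated often enough, both networks produce \emph{every} distribution sufficiently close to any given distribution on the tree $12|34$. The left network even reproduces exactly the distribution of a tree $13|24$ with a sufficiently short internal edge, although it does not display that tree.
\end{ex}

\begin{figure}
\centering
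\begin{tikzpicture}[scale=0.9]
\foreach \sh/\La/\Lb in {0/3/4,6.5/4/3}{
\begin{scope}[xshift=\sh cm]
\draw (1.5,4.6)--(0.5,4)--(0,3.4)--(0,0);
\draw (0.5,4)--(1,3.4)--(1,0);
\draw (1.5,4.6)--(2.5,4)--(2,3.4)--(2,0);
\draw (2.5,4)--(3,3.4)--(3,0);
\foreach \xa/\xb/\yy in {0/1/3.1,1/2/2.8,2/3/2.5,3/2/2.2,2/1/1.9,1/0/1.6}
 {\draw[->,>=latex,dashed] (\xa,\yy)--(\xb,\yy);}
\foreach \xx in {0.5,1.5,2.5}{\node at (\xx,1) {$\vdots$};}
\node[circle,draw,fill=white,inner sep=2pt] at (0,0) {1};
\node[circle,draw,fill=white,inner sep=2pt] at (1,0) {2};
\node[circle,draw,fill=white,inner sep=2pt] at (2,0) {\La};
\node[circle,draw,fill=white,inner sep=2pt] at (3,0) {\Lb};
\end{scope}}
\end{tikzpicture}
\caption{Two planar networks with different circular orders. Solid edges point downward, and the six transfers are repeated.}
\label{fig:ladders}
\end{figure}

The polynomial in the example is a Pfaffian relation. Cummings et al.\ \cite{Cummings} found such relations for CFN networks with a single cycle, and they are classical for planar Ising models \cite{GBK}. We show that the relation holds on an arbitrary network, planar or not, exactly when the quartet is missing. To see that there are no further invariants, we study the Lie algebra generated by transfers, using a standard accessibility argument from control theory \cite{Krener}.

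Section \ref{sec:background} sets up the model, and Section \ref{sec:pfaffian} proves the Pfaffian relations. Section \ref{sec:ladders} introduces ladders of transfers, and Section \ref{sec:directions} computes the directions in which they move a distribution. These ingredients are combined in Section \ref{sec:dichotomy} to prove the dichotomy. Section \ref{sec:gmm} treats SSM and GMM on any number of leaves.

\section{Background on the displayed tree model}\label{sec:background}

We first recall the model, following \cite{Sullivant}. We then introduce a grading that will play the role of Fourier coordinates for an arbitrary equivariant model.

\subsection{Networks and quartets}

A \emph{network} $N$ will mean a rooted binary phylogenetic network with leaf set $[n]=\{1,\ldots,n\}$. Fix a set $\Sigma$ of $k\geq2$ states and a group $\cG$ of permutations of $\Sigma$. A \emph{transition matrix} is a stochastic matrix with $M(gy|gx)=M(y|x)$ for all $g\in\cG$. This is the equivariant model of $\cG$ \cite{DK}. The trivial group gives GMM, the group generated by $(\mathtt{AT})(\mathtt{CG})$ gives SSM, and the regular actions of $\mathbb{Z}/2$ and $(\mathbb{Z}/2)^2$ give CFN and K3P. The models K2P and JC are equivariant submodels of K3P.

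The parameters on $N$ are a $\cG$-invariant root distribution, a transition matrix $M^{uv}$ for each edge $u\to v$, and a probability vector $(\pi^v_u)_{u\in\pa(v)}$ for each non-root vertex $v$. The variables $X_v$ have the DAG distribution with
\begin{equation}\label{eq:dag}
p(x_v\mid x_{\pa(v)})=\sum_{u\in\pa(v)}\pi^v_u\,M^{uv}(x_v|x_u).
\end{equation}
Expanding the product of these factors writes the joint distribution of all the $X_v$ as a mixture over the \emph{displayed trees}, which are obtained by keeping one incoming edge at each non-root vertex.

The parameters form a polytope $\overline{\Theta}_N$. Its relative interior $\Theta_N$ consists of the parameters with all entries positive. The distribution at the leaves is a polynomial function $\varphi_N$ of the parameters, and the \emph{model} is $\cM_N=\varphi_N(\Theta_N)$. We use two standard facts. Subdividing an edge amounts to factoring its matrix \cite[Section 4]{Sullivant}. The root can be moved along a path that contains no reticulation, by Bayes' rule \cite[Section 2]{Casanellas}.

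\begin{defn}
The network $N$ \emph{displays} the quartet $ab|cd$ if an edge of some displayed tree separates $\{a,b\}$ from $\{c,d\}$. It is \emph{circular} if it displays no quartet $ac|bd$ with $a<b<c<d$.
\end{defn}

A network is \emph{outer-labeled planar} if it can be drawn in the plane with all leaves on the outer face. If the leaves appear there in the order $1,\ldots,n$, then the network is circular. For $n=4$, being circular just means not displaying $13|24$.

\begin{defn}
The displayed quartets are \emph{generically identifiable} if there is a function of the leaf distribution which, for every network $N$ and almost every $\theta\in\Theta_N$, sends $\varphi_N(\theta)$ to the set of quartets displayed by $N$.
\end{defn}

\subsection{Centered functions}

Let $V=\R^\Sigma$ be the algebra of functions on $\Sigma$. We identify a distribution $P$ on $\Sigma^n$ with the linear functional $F\mapsto\E F$ on $V^{\otimes n}$. A transition matrix acts on $V$ by $(Mf)(x)=\sum_yM(y|x)f(y)$. We write $M^{(j)}$ for an operator $M$ acting on the $j$th factor of $V^{\otimes n}$. Thus $PM^{(j)}$ is the distribution obtained by extending leaf $j$ by an edge with matrix $M$.

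Fix a positive $\cG$-invariant distribution $\mu$ on $\Sigma$. If $\cG$ is transitive, then $\mu$ is uniform. Otherwise we choose $\mu$ so that some orbit $O$ has $\mu(O)\neq1/2$. Put
\[
\ip fg=\mu(fg),\qquad W=\{f\in V:\mu(f)=0\},\qquad f*g=fg-\ip fg1 .
\]
The product $*$ maps $W\times W$ to $W$. Let $Jf=\mu(f)1$, let $\Pi=I-J$, and let $D_t=J+t\Pi$. For $0\leq t<1$, the matrix $D_t$ is a positive transition matrix, and $D_sD_t=D_{st}$.

Let $\cA$ be the algebra of $\cG$-equivariant linear maps $W\to W$, extended by zero on the constants. It has unit $\Pi$ and is closed under adjoints. For $h$ in the space $W^\cG$ of invariant vectors, let $\ell_hf=\ip hf1$. Every transition matrix has the form
\begin{equation}\label{eq:matrix}
M=J+A+\ell_h,\qquad A\in\cA,\quad h\in W^\cG .
\end{equation}
Conversely, a matrix of this form with nonnegative entries is a transition matrix. Note that $W^\cG=0$ exactly when $\cG$ is transitive.

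We have $V^{\otimes n}=\bigoplus_{S\subseteq[n]}W_S$, where $W_S$ has the factor $W$ in the positions of $S$ and the constants elsewhere. Elements of $W_S$ have \emph{degree} $\#S$. The operator $\bD_t=D_t^{\otimes n}$ multiplies elements of degree $r$ by $t^r$. For a functional $P$, the \emph{component} $P_S$ agrees with $P$ on $W_S$ and vanishes on the other summands. We regard it as a multilinear form in $\#S$ arguments from $W$, taken in increasing order of position. It depends only on the marginal of $P$ on $S$.

Let $L_n$ be the linear span of all distributions on circular trees with $n$ leaves, and let $L_n^0=\{P\in L_n:P(1)=0\}$. The model of every circular network lies in $L_n$. The space $L_n$ is stable under $M^{(j)}$ for all transition matrices $M$, and hence under $J^{(j)}$ and $A^{(j)}$ for $A\in\cA$. In particular, it contains the components of its elements.

\section{Pfaffian invariants}\label{sec:pfaffian}

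In this section $\cG$ is transitive. We construct quadratic polynomials that detect a displayed quartet in any network.

For $A\in\cA$, define the following multilinear forms in $f_1,f_2,f_3,f_4\in W$:
\begin{align*}
\omega&=\ip{f_1}{f_2}\ip{f_3}{f_4}, & \sigma_A&=\ip{A(f_1*f_2)}{f_3*f_4},\\
\omega'&=\ip{f_2}{f_3}\ip{f_4}{f_1}, & \sigma'_A&=\ip{A(f_2*f_3)}{f_4*f_1}.
\end{align*}
If $M=J+A$, then
\begin{equation}\label{eq:quartet}
\mu\big(M(f_1f_2)\,f_3f_4\big)=\omega+\sigma_A,\qquad
\mu\big(M(f_2f_3)\,f_4f_1\big)=\omega'+\sigma'_A .
\end{equation}
These are the fourth moments on the trees $12|34$ and $14|23$ with internal matrix $M$ and identity matrices on the pendant edges. Taking $M=I$ gives
\begin{equation}\label{eq:assoc}
\omega+\sigma_\Pi=\omega'+\sigma'_\Pi .
\end{equation}

A \emph{common eigenspace} is a nonzero space $U=\{f\in W:Af=\lambda(A)f\text{ for all }A\in\cA\}$, where $\lambda$ is real valued. Since $\ip{A^*f}{f}=\ip{f}{Af}$, we have $\lambda(A^*)=\lambda(A)$. So distinct common eigenspaces are orthogonal. Each is $\cG$-stable, so the orthogonal projection $\Pi_U$ belongs to $\cA$. We also write $\lambda(M)$ for the eigenvalue of a transition matrix on $U$.

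\begin{defn}\label{def:pfaffian}
A common eigenspace $U$ is \emph{Pfaffian} if there is a $\tau\in U^{\otimes4}$ with
\[
\omega(\tau)=1\qquad\text{and}\qquad\sigma_A(\tau)=\sigma'_A(\tau)=0\quad\text{for all }A\in\cA .
\]
For each Pfaffian $U$, fix such a $\tau=\tau_U$ and a unit vector $f\in U$. For a distribution $P$ of $(X_1,\ldots,X_4)$, put $q_{ij}=\E f(X_i)f(X_j)$ and
\[
\Phi_U(P)=P(\tau)-q_{12}q_{34}-q_{14}q_{23}+q_{13}q_{24}.
\]
By convention, an intransitive group has no Pfaffian eigenspaces.
\end{defn}

Equation \eqref{eq:assoc} shows that $\omega'(\tau)=1$ as well.

\begin{ex}\label{ex:sign}
Suppose that a common eigenspace contains a function $f$ with values $\pm1$. Then $f*f=0$, so the eigenspace is Pfaffian with $\tau=f^{\otimes4}$. This applies to CFN. It also applies to K3P, K2P, and JC, with $f=1$ on purines and $f=-1$ on pyrimidines. For K3P the three nontrivial characters give the three quadrics of Example \ref{ex:intro}.
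\end{ex}

\begin{thm}\label{thm:pfaffian}
Let $U$ be a Pfaffian eigenspace, and let $a,b,c,d$ be distinct leaves of a network $N$. Then $\Phi_U$ vanishes on the distribution of $(X_a,X_b,X_c,X_d)$ for all parameters if and only if $N$ does not display $ac|bd$.
\end{thm}

\begin{proof}
Suppose that $N$ displays $ac|bd$. Select a displayed tree with this quartet by setting the reticulation probabilities to $0$ and $1$. Put $D_t$ on one edge that separates $\{a,c\}$ from $\{b,d\}$, and the identity on all other edges. Then $P(\tau)$ has degree at most one in $t$, while the other terms of $\Phi_U$ add up to $1-2t^2$. So $\Phi_U$ is a nonzero polynomial in the parameters.

Now suppose that $N$ does not display $ac|bd$. For any vertices of $N$, not necessarily distinct, let $q(v,w)=\E f(X_v)f(X_w)$, and let $F(v_1,v_2,v_3,v_4)$ be the value of $\Phi_U$ on the distribution of $(X_{v_1},\ldots,X_{v_4})$. We need two properties of $F$.

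\emph{First, $F$ vanishes if two cyclically adjacent arguments are equal.} Consider the tuple $(v,v,x,y)$. We claim that
\begin{equation}\label{eq:diagonal}
\E\,\tau(X_v,X_v,X_x,X_y)=q(x,y).
\end{equation}
Both sides are linear in the joint distribution, so it is enough to check this on a displayed tree. Move the root of that tree to the median of $v,x,y$. The three variables are then conditionally independent given a uniform root variable, with some transition matrices $M=J+A$, $M'$, and $M''$. By \eqref{eq:quartet}, the left side of \eqref{eq:diagonal} is
\[
\lambda(M')\lambda(M'')\,(\omega+\sigma_A)(\tau)=\lambda(M')\lambda(M''),
\]
which is also the right side. Since $q(v,v)=1$, we get
\[
F(v,v,x,y)=q(x,y)-q(x,y)-q(v,y)q(v,x)+q(v,x)q(v,y)=0 .
\]
For the pairs of positions $\{3,4\}$, $\{2,3\}$, and $\{4,1\}$, the same computation uses $\omega+\sigma_{A^*}$, $\omega'+\sigma'_A$, and $\omega'+\sigma'_{A^*}$.

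\emph{Second, $F$ satisfies a linear recursion.} Order the vertices so that parents come before children. Suppose that one argument $v$ comes strictly later than the other three. Condition on all variables earlier than $X_v$. By \eqref{eq:dag}, for $g\in U$ the conditional expectation of $g(X_v)$ is $\sum_u\pi^v_u\lambda(M^{uv})g(X_u)$. In each term of $F$, the vertex $v$ occurs in exactly one expectation, through a function in $U$. Hence
\begin{equation}\label{eq:recursion}
F(\ldots,v,\ldots)=\sum_{u\in\pa(v)}\pi^v_u\,\lambda(M^{uv})\,F(\ldots,u,\ldots).
\end{equation}

Call $(v_1,\ldots,v_4)$ \emph{admissible} if there are directed paths from $v_1,v_2,v_3,v_4$ to $a,b,c,d$, respectively, whose non-initial vertices are all distinct and all later than every $v_i$. The tuple $(a,b,c,d)$ is admissible. We show that $F$ vanishes on admissible tuples, by induction on the position of the latest entry $v$.

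If $v$ occurs once, then the tuples on the right of \eqref{eq:recursion} are admissible and have earlier latest entries. If $v$ occurs in two cyclically adjacent positions, then the first property applies. Otherwise $v$ occurs exactly in positions $\{1,3\}$ or exactly in positions $\{2,4\}$, say the former. No vertex has two incoming edges on the four paths, so some displayed tree contains all of them. In this tree $a$ and $c$ descend from $v$. An ancestor of $b$ is either a non-initial vertex of the second path, and so later than $v$, or it is no later than $v_2$, and so earlier than $v$. Thus $b$ does not descend from $v$, and for the same reason neither does $d$. The edge into $v$ shows that $N$ displays $ac|bd$, so this case does not occur.
\end{proof}

\section{Ladders of transfers}\label{sec:ladders}

We return to an arbitrary group $\cG$. The local modifications in \cite{Sullivant} are used to simplify a network without changing its model. We now describe a modification of the pendant edges that preserves circularity and makes the model large.

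\begin{defn}
Let $|i-j|=1$. The \emph{transfer} $i\to j$ subdivides the pendant edges of leaves $i$ and $j$, and adds an edge from the new vertex above $i$ to the new vertex above $j$. A \emph{ladder} $\Lambda$ is a finite sequence of transfers, and $N\cdot\Lambda$ is the network obtained by performing them on $N$ in order. The path that replaces the pendant edge of $j$ is \emph{track} $j$. The ladder has \emph{depth} at least $m$ if it contains, as a subsequence, $m$ successive copies of
\[
1\to2,\quad 2\to3,\quad\ldots,\quad(n-1)\to n .
\]
\end{defn}

A tree displayed after the transfer $i\to j$ either was displayed before, or comes from such a tree by moving $j$ to form a cherry with its neighbor $i$. So if $N$ is circular, then so is $N\cdot\Lambda$. Likewise, an outer-labeled planar drawing with leaf order $1,\ldots,n$ extends to $N\cdot\Lambda$. Sweeping back and forth as in Figure \ref{fig:ladders} gives ladders of any depth without stacked reticulations.

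The conditional distribution of the bottoms of the tracks given their tops is an operator $K$ on $V^{\otimes n}$, which we call the \emph{kernel} of the ladder. Attaching the ladder changes a distribution $P$ into $PK$. Kernels of successive pieces multiply from left to right.

For $B\in\cA$, let $Z_i(B)$ act on positions $i,i+1$ by $f\otimes g\mapsto(f\cdot Bg)\otimes1$. Consider the transfer $i\to i+1$, with probability $p$ and matrix $J+B$ on the transfer edge, and identity matrices on the tracks. By \eqref{eq:dag}, its kernel is
\begin{equation}\label{eq:transfer}
(1-p)I+pJ^{(i+1)}+pZ_i(B)=D_{1-p}^{(i+1)}+pZ_i(B).
\end{equation}
We split $Z_i(B)=Z_i^0(B)+Z_i^1(B)+Z_i^2(B)$, where $Z_i^d(B)$ lowers degree by $d$. For $f,g\in W$,
\begin{align*}
Z_i^0(B)&:\ 1\otimes g\mapsto Bg\otimes1,\\
Z_i^1(B)&:\ f\otimes g\mapsto(f*Bg)\otimes1,\\
Z_i^2(B)&:\ f\otimes g\mapsto\ip f{Bg}\,1\otimes1,
\end{align*}
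and each operator vanishes on the other three summands of $V\otimes V$. For fixed $i$, the product of any two of these operators is zero. Indeed, their values are constant in position $i+1$, and they annihilate such functions.

\begin{defn}
The \emph{generators} are the operators $A^{(j)}$, $\ell_h^{(j)}$, and $Z_i^d(B)$, for $A,B\in\cA$ and $h\in W^\cG$. Let $\fh$ be the Lie algebra that they generate. Let $P_0=\mu^{\otimes n}$, and let
\[
T=\{P_0Z:Z\in\fh\}.
\]
\end{defn}

Each generator $Z$ lowers degree by a fixed amount $d$, and so
\begin{equation}\label{eq:conjugate}
\bD_tZ\bD_t^{-1}=t^{-d}Z .
\end{equation}
Thus the three parts of a transfer depend in different ways on its height along the tracks. The next proposition uses this to separate them.

\begin{prop}\label{prop:realize}
Let $Z_1,\ldots,Z_r$ be generators. There is a ladder, using only transfers $i\to i+1$, with the following property. For every $0<t<1$ it has a smooth family of stochastic parameters, defined for $u\in\R^r$ near $0$, whose kernel is
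\[
\exp(u_1Z_1)\cdots\exp(u_rZ_r)\,\bD_t .
\]
All transfer edges have probability less than $1-t$.
\end{prop}

\begin{proof}
Write $\bD_t$ as the $r$th power of $\bD_{t^{1/r}}$ and use \eqref{eq:conjugate}. This reduces the statement to a single generator $Z$. If $Z$ is $A^{(j)}$ or $\ell^{(j)}_h$, then $\exp(uZ)\bD_t$ is a tensor product of matrices of the form \eqref{eq:matrix} close to $D_t$. These are transition matrices, and no transfer is needed.

Let $Z=Z_i^d(B)$, so that $\exp(uZ)=I+uZ$. A finite set \emph{positively spans} a vector space if every vector is a nonnegative combination of its elements. This says that $0$ is interior to its convex hull, so it is preserved by small perturbations. Choose $B_1,\ldots,B_q$ that positively span $\cA$, and scale them so that each $J+B_b$ is a positive transition matrix. Let $C_1,\ldots,C_{3q}$ be this list repeated three times. We use $3q$ transfers $i\to i+1$, with matrices $J+C_a$ and probabilities $p_a$.

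Let $1=t_0>t_1>\cdots>t_{3q}=t$ and $s_a=t_a/t_{a-1}$. After the $a$th transfer, apply $D_{s_a/(1-p_a)}$ on track $i+1$ and $D_{s_a}$ on the other tracks. These are transition matrices if $0\leq p_a<1-s_a$. By \eqref{eq:transfer}, this layer has kernel $(I+w_aZ_i(C_a))\bD_{s_a}$, where $w_a=p_a/(1-p_a)$. Multiply the layers, and move the factors $\bD_{s_a}$ to the right using \eqref{eq:conjugate}. All products of two operators $Z_i^e$ vanish, so the kernel is exactly
\[
\Big(I+\sum_{e=0}^2Z_i^e\Big(\sum_{a=1}^{3q}w_a\,t_{a-1}^{-e}\,C_a\Big)\Big)\bD_t .
\]

Put $c_a=(C_a,\,t_{a-1}^{-1}C_a,\,t_{a-1}^{-2}C_a)\in\cA^3$. If $t_{a-1}$ were constant on each of the three runs of the list, with three different values, then the $c_a$ would positively span $\cA^3$, because a Vandermonde matrix is invertible. We choose a strictly decreasing sequence close enough to such a sequence that the $c_a$ still positively span $\cA^3$.

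There is then a vector $w^0$ with positive entries and $\sum w^0_ac_a=0$. There is also a vector $w^1$ such that $\sum w^1_ac_a$ has $B$ in the slot $e=d$ and zero in the other two. Take $w=\eta w^0+uw^1$, with $\eta>0$ small and fixed. For $u$ near $0$ we have $0<p_a<1-s_a$, and the kernel is $(I+uZ)\bD_t$.
\end{proof}

The following lemma is a form of Chow's theorem. We include the usual maximal rank argument (compare \cite{Krener}).

\begin{lemma}\label{lem:chow}
There are generators $Z_1,\ldots,Z_r$ such that the map $\gamma(u)=\exp(u_1Z_1)\cdots\exp(u_rZ_r)$ has points $u$ arbitrarily close to $0$ at which $\gamma(u)=I$ and the differential has image $\fh$.
\end{lemma}

\begin{proof}
For a sequence of generators and a point $u$, let $g_a$ be the product of the first $a$ factors. The image of the differential, multiplied on the right by $\gamma(u)^{-1}$, is the space $H=\Span\{\Ad(g_{a-1})Z_a\}\subseteq\fh$. Choose the sequence and the point so that $\dim H$ is as large as possible. Appending factors cannot enlarge $H$. So $H$ contains $\Ad(g_r)\Ad(g)Z$ for every generator $Z$ and every product $g$ of exponentials of generators. The span of the $\Ad(g)Z$ contains the generators and is stable under brackets with them, so it is $\fh$. Hence $H=\Ad(g_r)\fh=\fh$.

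Since $\gamma$ is analytic, it has rank $\dim\fh$ on a dense set of points $u$. Now append the reversed sequence of generators, with the values $-u_r,\ldots,-u_1$.
\end{proof}

\begin{thm}\label{thm:ladder}
There is an integer $m$, depending only on $\cG$ and $n$, with the following property. Let $N$ be a network with $n$ leaves, and let $\Lambda$ have depth at least $m$. Suppose that $\cM_{N\cdot\Lambda}$ lies in a smooth real variety $Y$ with $\dim Y\leq\dim T$. Let $P=\varphi_N(\theta)$, where $\theta\in\overline{\Theta}_N$ has positive matrices on the pendant edges.

Then $P=\varphi_{N\cdot\Lambda}(\theta')$ for some $\theta'\in\Theta_{N\cdot\Lambda}$ at which $\varphi_{N\cdot\Lambda}$ is a submersion to $Y$. In particular, $\cM_{N\cdot\Lambda}$ contains a neighborhood of $P$ in $Y$. The probabilities of the transfer edges in $\theta'$ can be made arbitrarily small.
\end{thm}

\begin{proof}
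Apply Proposition \ref{prop:realize} to the generators of Lemma \ref{lem:chow}, and let $m$ be the number of transfers in the resulting ladder. That ladder is a subsequence of $\Lambda$. We give the remaining transfer edges of $\Lambda$ probability zero and matrix $D_{1/2}$.

For $t<1$ close to $1$, the matrix $MD_t^{-1}$ is a transition matrix for each pendant matrix $M$ of $\theta$. So $P=P'\bD_t$, where $P'$ is a distribution on $N$. We obtain a smooth family $\theta(u)\in\overline{\Theta}_{N\cdot\Lambda}$, for $u$ near $0$, with
\[
\varphi_{N\cdot\Lambda}(\theta(u))=P'\gamma(u)\bD_t .
\]
At a point $u^0$ given by Lemma \ref{lem:chow}, this map has value $P$, and its differential has image $P'\fh\,\bD_t$.

We claim that $\dim P'\fh\geq\dim T$. The generators are homogeneous, so $\fh$ is spanned by homogeneous operators. If $Z$ lowers degree by $d$, then $P_0Z$ is supported in degree $d$. The functional $P'Z$ vanishes in degrees below $d$, and it agrees with $P_0Z$ in degree $d$, because $P'(1)=P_0(1)$. Choose homogeneous $Z$ for which the $P_0Z$ form a basis of $T$. By triangularity the corresponding $P'Z$ are linearly independent, which proves the claim. Hence $u\mapsto\varphi_{N\cdot\Lambda}(\theta(u))$ is a submersion to $Y$ at $u^0$.

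It remains to make all parameters positive. Let $\theta^*\in\Theta_{N\cdot\Lambda}$ have root distribution $\mu$, all matrices equal to $J$, and all reticulation probabilities equal to $1/2$. By the implicit function theorem, for small $\epsilon>0$ there is a $u$ near $u^0$ such that $\theta'=(1-\epsilon)\theta(u)+\epsilon\theta^*$ maps to $P$, and the differential is still surjective there. This $\theta'$ lies in $\Theta_{N\cdot\Lambda}$, and its transfer probabilities are less than $1-t+\epsilon$.
\end{proof}

From now on, a \emph{deep} ladder is one of depth at least $m$.

\section{The directions produced by a ladder}\label{sec:directions}

To apply Theorem \ref{thm:ladder}, we must show that $T$ is large. We will see that it contains $L_n^0$ when $\cG$ is intransitive. When $\cG$ is transitive and $n=4$, it misses at most one direction for each Pfaffian eigenspace.

For a multilinear form $\beta$ on $W^r$ and a set $S$ of size $r$, let $\beta_S$ be the functional equal to $\beta$ on $W_S$ and zero on the other summands. Let $T_r=\{\beta:\beta_{[r]}\in T\}$.

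\begin{lemma}\label{lem:closure}
The spaces $T_r$ have the following properties.
\begin{enumerate}
\item $\ip h{f_1}\in T_1$ for all $h\in W^\cG$, and $\ip{f_1}{f_2}\in T_2$.
\item If $\beta\in T_r$, then $\beta_S\in T$ for every $S$ of size $r$.
\item $T_r$ is closed under replacing an argument $f_i$ by $Af_i$, for $A\in\cA$.
\item If $\beta\in T_r$ and $r<n$, then $\beta(f_1,\ldots,f_i*f_{i+1},\ldots,f_{r+1})\in T_{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forms in (1) are $P_0\ell_h^{(1)}$ and $P_0Z_1^2(\Pi)$. For the other parts, suppose that $Z'\in\fh$ satisfies $P_0Z'=0$. Then $P_0ZZ'=P_0[Z,Z']$ for all $Z\in\fh$, and so $TZ'\subseteq T$. This applies to $A^{(i)}$, $Z_i^0(\Pi)$, and $Z_i^1(\Pi)$.

The first of these operators gives (3). If $i\in S$ and $i+1\notin S$, then $\beta_SZ_i^0(\Pi)=\beta_{S'}$, where $S'$ has $i+1$ in place of $i$. Every $S$ of size $r$ is reached from $[r]$ by such steps, which gives (2). Finally, the form in (4) is $\beta_SZ_i^1(\Pi)$ with $S=[r+1]\setminus\{i+1\}$.
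\end{proof}

\subsection{Intransitive groups}

\begin{prop}\label{prop:intransitive}
If $\cG$ is intransitive, then $L_n^0\subseteq T$ for every $n$.
\end{prop}

\begin{proof}
Call a $W$-valued multilinear function of $f_i,\ldots,f_j$ a \emph{term} if it is a linear combination of expressions built from these arguments, in this order, using $*$ and elements of $\cA$. By Lemma \ref{lem:closure}, $\ip{h'}{w}\in T_r$ whenever $h'\in W^\cG$ and $w$ is a term in $f_1,\ldots,f_r$.

Let $h=1_O-\rho$, where $O$ is an orbit with $\rho=\mu(O)\neq1/2$. Define $C\in\cA$ by $Cw=h*w$. This operator is multiplication by $1-\rho$ on the elements of $W$ supported on $O$, by $-\rho$ on those supported off $O$, and by $1-2\rho$ on $h$. So $C$ is invertible in $\cA$.

By Lemma \ref{lem:closure}(2), it suffices to show that $\E\prod_{i=1}^rf_i(X_i)$ lies in $T_r$ for every circular tree with $r\leq n$ leaves. For $r=1$ this is part (1) of the lemma. For $r\geq 2$, root the tree on the pendant edge of its first leaf. The leaves below any vertex then form an interval. Write the conditional expectation of the product over these leaves, given the state at the vertex, as $c1+w$ with $c\in\R$ and $w\in W$. We claim that both $w$ and $ch$ are terms.

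At a leaf this is clear. Passing up an edge with matrix \eqref{eq:matrix}, say $J+A+\ell_{h'}$, replaces $w$ by $Aw$ and $ch$ by $ch+\ip{h'}{w}h$. These are terms, since $x\mapsto\ip{h'}xh$ is in $\cA$. At a branching vertex we form
\[
(c1+w)(c'1+w')=\big(cc'+\ip w{w'}\big)1+\big(cw'+c'w+w*w'\big).
\]
The claim then follows from the identities
\begin{align*}
cw'&=(ch)*C^{-1}w', & cc'h&=(ch)*C^{-1}(c'h),\\
c'w&=(C^{-1}w)*(c'h), & \ip w{w'}h&=\ip h{w*C^{-1}w'}\,h .
\end{align*}

The expectation of $c1+w$ under the root distribution is $\ip h{ch}/\ip hh+\ip{h'}w$ for some $h'\in W^\cG$. This form belongs to $T_r$.
\end{proof}

\subsection{Transitive groups}

For a common eigenspace $U$, let $\omega_U=\omega\circ\Pi_U^{\otimes4}$, regarded as a functional supported on $W_{[4]}$.

\begin{prop}\label{prop:transitive}
If $\cG$ is transitive and $n=4$, then $L_4^0\subseteq T+\Span\{\omega_U:U\text{ is Pfaffian}\}$.
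\end{prop}

\begin{proof}
The components of degree one of a tree distribution vanish. Up to applying elements of $\cA$ to the arguments, those of degree two and three are $\ip{f_1}{f_2}$ and $\ip{f_1}{f_2*f_3}$. They lie in $T$ by Lemma \ref{lem:closure}. In the same sense, by \eqref{eq:quartet}, the component of degree four on a circular tree is $\omega+\sigma_A$ or $\omega'+\sigma'_A$.

Write $\equiv$ for congruence modulo $T_4$. It is preserved by applying elements of $\cA$ to the arguments. Lemma \ref{lem:closure} gives $\sigma_A\equiv0$ and $\sigma'_A=\ip{f_1}{(A(f_2*f_3))*f_4}\equiv0$. So $\omega\equiv\omega'$ by \eqref{eq:assoc}. Since $\Pi_UA=\lambda(A)\Pi_U$, applying elements of $\cA$ to the arguments of $\omega_U$ only rescales it. It therefore suffices to prove that
\begin{equation}\label{eq:omega}
\omega\equiv\sum_{U\text{ Pfaffian}}\omega_U .
\end{equation}

The set $\mathcal{I}=\{A\in\cA:\omega(f_1,f_2,f_3,Af_4)\equiv0\}$ is a right ideal. We first show that it contains all skew-adjoint elements. Let $R=[Z_1^2(\Pi),Z_2^0(A)]$. On positions $1,2,3$, and for $f,f',g\in W$, it satisfies
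\[
f\otimes1\otimes g\mapsto\ip f{Ag}\,1\otimes1\otimes1,\qquad
f\otimes f'\otimes g\mapsto-\ip f{f'}\,1\otimes Ag\otimes1 .
\]
The operator $R'=[Z_2^2(\Pi),Z_3^0(\Pi)]$ satisfies the same formulas on positions $2,3,4$, with $A=\Pi$. Hence $P_0[R,R']$ is the form
\[
\ip{f_1}{f_2}\ip{Af_3}{f_4}-\ip{f_2}{f_3}\ip{f_1}{Af_4}
=\omega(f_1,f_2,f_3,A^*f_4)-\omega'(f_1,f_2,f_3,Af_4).
\]
This form lies in $T_4$, and $\omega\equiv\omega'$. So $A^*-A\in\mathcal{I}$.

Let $W_0\subseteq W$ be the common kernel of the skew-adjoint elements. For $w\in W_0$ and $A,B\in\cA$, we have $ABw=B^*A^*w=B^*Aw$. Applying this also to $B^*$ gives $B^*Aw=ABw=AB^*w=BAw$. Thus $\cA$ preserves $W_0$ and acts on it by commuting self-adjoint operators. It follows that $W_0$ is the sum of all the common eigenspaces.

If $S_1,\ldots,S_e$ span the skew-adjoint elements, then $-\sum S_i^2\in\mathcal{I}$ is positive semidefinite, and its kernel in $W$ is $W_0$. The projection $\Pi-\sum_U\Pi_U$ onto its image is a polynomial in it without constant term, so this projection lies in $\mathcal{I}$. Therefore $\omega\equiv\sum_U\omega(f_1,f_2,f_3,\Pi_Uf_4)$, where the sum is over all common eigenspaces. Each summand satisfies
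\[
\omega(f_1,f_2,f_3,\Pi_Uf_4)=\omega(f_1,f_2,\Pi_Uf_3,\Pi_Uf_4)
\equiv\omega'(f_1,f_2,\Pi_Uf_3,\Pi_Uf_4)=\omega'\circ\Pi_U^{\otimes4}\equiv\omega_U .
\]

If $U$ is not Pfaffian, then on $U^{\otimes4}$ the form $\omega$ vanishes on the common kernel of the $\sigma_A$ and $\sigma'_A$. So it is a linear combination of them there. Composing with $\Pi_U^{\otimes4}$ gives $\omega_U\equiv0$, which proves \eqref{eq:omega}.
\end{proof}

\section{Identifiability of displayed quartets}\label{sec:dichotomy}

We can now show that the invariants of Section \ref{sec:pfaffian}, together with the linear ones, generate all invariants of a missing quartet. Define
\[
Y=\{P\in L_4: P(1)=1\text{ and }\Phi_U(P)=0\text{ for all Pfaffian }U\}.
\]

\begin{thm}\label{thm:ideal}
For every equivariant model, the ideal of polynomials that vanish on the models of all four-leaf networks not displaying $13|24$ is generated by $P(1)-1$, the linear forms that vanish on $L_4$, and the quadrics $\Phi_U$. If $N$ is such a network and $\Lambda$ is a deep ladder, then $\cM_{N\cdot\Lambda}$ contains a neighborhood in $Y$ of every point of $\cM_N$.
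\end{thm}

\begin{proof}
All these models lie in $Y$ by Theorem \ref{thm:pfaffian}. Let $\nu$ be the number of Pfaffian eigenspaces. For each of them we have $\omega_U\in L_4$, by \eqref{eq:quartet} with $M=J$ and the stability of $L_4$ under $\cA$. Moreover, $\omega_U(\tau_{U'})$ is $1$ if $U=U'$ and $0$ otherwise. So the $\nu$ functions $P(\tau_U)$ are part of a system of linear coordinates on the degree four part of $L_4$.

The other terms of $\Phi_U$ depend only on components of degree two. Hence $Y$ is the graph of a polynomial map on an affine space of dimension $\dim L_4^0-\nu$. In particular, $Y$ is smooth, its ideal is generated by the listed polynomials, and each of its nonempty open subsets is Zariski dense.

Propositions \ref{prop:intransitive} and \ref{prop:transitive} give $\dim T\geq\dim L_4^0-\nu=\dim Y$. The network $N\cdot\Lambda$ does not display $13|24$, so Theorem \ref{thm:ladder} applies. This proves the last statement, and shows that a polynomial vanishing on $\cM_{N\cdot\Lambda}$ vanishes on $Y$.
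\end{proof}

A \emph{linear test} is a linear form that vanishes on $L_4$ but not on the model of the tree $13|24$. The existence of a linear test, like that of a Pfaffian eigenspace, is a question of linear algebra that does not involve networks.

\begin{thm}\label{thm:dichotomy}
Every equivariant model falls into exactly one of the following cases.
\begin{enumerate}
\item There is a linear test or a Pfaffian eigenspace. Then there is a polynomial $\Phi$ of degree at most two such that, for every network $N$ and distinct leaves $a,b,c,d$, the polynomial $\Phi$ vanishes identically on the distributions of $(X_a,X_b,X_c,X_d)$ if and only if $N$ does not display $ac|bd$. The displayed quartets are generically identifiable.
\item There is neither. Then $Y$ is the affine span of all four-leaf network distributions. There are outer-labeled planar networks $N_1$ and $N_2$, with displayed quartets $\{12|34,14|23\}$ and $\{12|34,13|24\}$, whose models both contain a neighborhood in $Y$ of every point of the model of the tree $12|34$. The displayed quartets are not generically identifiable.
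\end{enumerate}
\end{thm}

\begin{proof}
If there is a Pfaffian eigenspace $U$, take $\Phi=\Phi_U$ and use Theorem \ref{thm:pfaffian}. Suppose instead that $\Phi$ is a linear test. If $N$ does not display $ac|bd$, then the marginal is a mixture of distributions on the other two quartet trees, so $\Phi$ vanishes. If $N$ displays $ac|bd$, then every distribution on that tree arises as a marginal from $\overline{\Theta}_N$, so $\Phi$ does not vanish identically. In either situation, report $ac|bd$ when $\Phi\neq0$. This rule is correct outside the zero sets of finitely many nonzero polynomials on $\Theta_N$.

In case (2), the space $L_4$ is the span of all three tree models, and $Y=\{P\in L_4:P(1)=1\}$. So $Y$ is the affine span of all four-leaf network distributions, and it is invariant under permutations of the leaves. Let $N_1$ be the tree $12|34$ with a deep ladder attached. It displays $12|34$, and it displays $14|23$ through a transfer $2\to3$. Being circular, it does not display $13|24$. Let $N_2$ be obtained from $N_1$ by exchanging the labels $3$ and $4$.

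Let $P$ be in the model of the tree $12|34$. By Theorem \ref{thm:ladder}, each $\varphi_{N_i}$ is a submersion to $Y$ at some parameter that maps to $P$. So both models contain a neighborhood of $P$. By Fubini's theorem, any subset of $\Theta_{N_i}$ of full measure has an image that contains almost every point of $Y$ near $P$. A function identifying the displayed quartets would therefore take two different values at almost every such point.
\end{proof}

The same argument shows that in case (2) the circular order of an outer-labeled planar network is not generically identifiable. To place the standard models in the dichotomy, we need one more observation. Recall that $\cG$ acts \emph{freely} if no element other than the identity fixes a state.

\begin{lemma}\label{lem:free}
If $\cG$ acts freely, then $L_n$ is the space of all $\cG$-invariant functionals.
\end{lemma}

\begin{proof}
Let $x_0,x_1,\ldots,x_n\in\Sigma$. Give the root of a circular tree the uniform distribution on the orbit of $x_0$, and put the identity on the internal edges. On the $i$th pendant edge, send $gx_0$ to $gx_i$ and fix the states outside the orbit of $x_0$. The result is the uniform distribution on the orbit of $(x_1,\ldots,x_n)$. These distributions span the invariant functionals.
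\end{proof}

\begin{cor}\label{cor:standard}
The displayed quartets of arbitrary networks are generically identifiable under CFN, JC, K2P, and K3P. They are not generically identifiable under SSM, or under GMM on any number $k\geq2$ of states. More generally, if $\cG$ acts freely, then they are generically identifiable if and only if $\cG$ is transitive and has a subgroup of index two.
\end{cor}

\begin{proof}
The first statement follows from Example \ref{ex:sign}. If $\cG$ acts freely, there is no linear test, by Lemma \ref{lem:free}. If it is also intransitive, as for SSM and GMM, then we are in case (2).

If the action is free and transitive, identify $\Sigma$ with $\cG$. The transition matrices are the convex combinations of right translations. So the common eigenvectors in $W$ are the multiples of the nontrivial homomorphisms $\cG\to\{\pm1\}$. By Example \ref{ex:sign}, each of these spans a Pfaffian eigenspace.
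\end{proof}

For JC and K2P, identifiability was already known, at every parameter value with positive eigenvalues \cite{Englander}. Combined with \cite{Rhodes}, the corollary shows that the circular orders of outer-labeled planar blobs are generically identifiable at every level under CFN and K3P as well.

\begin{ex}
For K3P the invariant four-leaf distributions form a set of dimension $63$. The networks that do not display $13|24$ fill an open subset of a variety of dimension $60$, cut out by the three quadrics of Example \ref{ex:intro}. For the general group-based model of a finite abelian group, the displayed quartets are generically identifiable exactly when the group has even order.
\end{ex}

\section{The general Markov and strand symmetric models}\label{sec:gmm}

For these two models, a ladder removes every local constraint on the distribution, whatever the number of leaves.

\begin{thm}\label{thm:gmm}
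Suppose that $\cG$ acts freely and intransitively, as for GMM and SSM. Let $N$ be any network with $n$ leaves, let $\Lambda$ be a deep ladder, and let $P$ be a distribution on $N$ with positive pendant matrices. Then every $\cG$-invariant distribution sufficiently close to $P$ belongs to $\cM_{N\cdot\Lambda}$. This remains true if the transfer probabilities are required to be smaller than a given positive number.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:ladder} to the affine space of invariant functionals of total mass one. Its dimension is at most $\dim T$, by Lemma \ref{lem:free} and Proposition \ref{prop:intransitive}.
\end{proof}

\begin{ex}
Let $N$ be a circular tree, with the identity on its internal edges. Then $P$ is a distribution on the star tree. Take any other tree on the same leaves, with the same root distribution and pendant matrices. If its internal edges are short enough, its distribution is close to $P$. So it is produced exactly by the planar network $N\cdot\Lambda$, even when the tree is incompatible with the circular order. Similarly, a sufficiently small amount of rate variation or incomplete lineage sorting on a tree can be explained exactly by transfers between neighboring lineages.
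\end{ex}

\begin{rmk}
For GMM with $k\geq3$, and so for DNA, the construction can be carried out in continuous time. Let $\mathcal{E}$ be the interior, among transition matrices, of the set of exponentials of rate matrices. It contains $D_s$ for $0<s<1$.

The convex cone generated by the exponentials $e^X$, computed in $\cA=\mathrm{End}(W)$, contains a neighborhood of $\Pi$. It also contains $-\Pi$, which is a positive combination of diagonal matrices with two entries $-1$ and the other entries small and positive. So this cone is $\cA$. In Proposition \ref{prop:realize} we may therefore take $B_b=e^{-c}e^{X_b}$, where $c$ is large and the $X_b$ are perturbed to be generic. Then $J+B_b=\exp(X_b-c\Pi)\in\mathcal{E}$. Every other matrix in the proof of Theorem \ref{thm:ladder} is as close as we like to a matrix of $\theta$ or to some $D_s$, or it is equal to $D_{1-\epsilon}$. So if the matrices of $\theta$ lie in $\mathcal{E}$, then those of $\theta'$ can be taken in $\mathcal{E}$ too.

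For SSM, for GMM with $k=2$, and for the four standard group-based models, some of the matrices $J+B_b$ have a negative eigenvalue. In particular, Theorem \ref{thm:ideal} does not conflict with the theorem of Brits et al.\ \cite{Brits}, which separates trees from networks under JC when all eigenvalues are positive.
\end{rmk}

\subsection{Ranks of flattenings}

If a cut edge of a network induces the split $A|B$, then every distribution in the model satisfies $\rank\mathrm{Flat}(A,B)(P)\leq k$ \cite[Section 7]{Sullivant}. These conditions depend only on the \emph{tree of blobs}, which is obtained by contracting all edges that are not cut edges and suppressing vertices of degree two. Under GMM no other equation follows from the tree of blobs, even if the circular order of every blob is also given.

\begin{cor}\label{cor:blobs}
Consider GMM on $k\geq2$ states. Let $\mathcal{T}$ be an unrooted tree with leaf set $[n]$ and no vertices of degree two, drawn in the plane. There is an outer-labeled planar network, with tree of blobs $\mathcal{T}$ and the circular orders of the drawing, whose model is Zariski dense in
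\[
\{P: P(1)=1\text{ and }\rank\mathrm{Flat}(A,B)(P)\leq k\text{ for every split }A|B\text{ of }\mathcal{T}\}.
\]
\end{cor}

\begin{proof}
For $d\geq3$, attach to a circular tree with $d$ leaves a deep ladder that uses only transfers $i\to i+1$. The only cut edges of the resulting network are its pendant edges. By Theorem \ref{thm:gmm}, its model contains an open set of distributions. No transfer enters track $1$, so we can move the root to leaf $1$. This gives a planar piece with one input and $d-1$ outputs. Its conditional distributions contain an open subset of the $k\times k^{d-1}$ matrices with row sums one.

Root $\mathcal{T}$ on the pendant edge of leaf $1$, and replace each internal vertex of degree $d$ by such a piece. The Zariski closure of the resulting model contains every tensor obtained by contracting along $\mathcal{T}$ a vector of sum one at leaf $1$ and arbitrary matrices with row sums one at the internal vertices.

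Without the conditions on sums, these contractions are exactly the tensors that satisfy the rank conditions. This is the hierarchical representation of a tensor \cite{Grasedyck}. To see it, take a rank factorization of the flattening at an internal edge. Each factor is the image of $P$ under a linear map on the indices of the other side, so it satisfies the rank conditions of its own subtree, and we can induct.

For a generic contraction of total mass one, the conditions on sums can be restored. Change bases on the internal edges, working toward leaf $1$, and absorb the last row sums into the vector at leaf $1$. So the closure of the model contains the stated set. The reverse containment is the rank bound of \cite{Sullivant}.
\end{proof}

\subsection{Sizes of ladders and lengths of edges}

We have not tried to make deep ladders small, but there is a simple bound if one only wants to destroy all invariants. Appending a transfer can only enlarge the Zariski closure of the model, which is irreducible, and the new closure depends only on the old one. If no single transfer enlarges it, then no ladder does. So we can raise the dimension at each step until it is full. Under GMM on four states, the quartet tree has dimension $63$ and the simplex has dimension $255$. Hence some outer-labeled planar four-leaf network with at most $192$ reticulations has no nontrivial invariants.

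The transfer edges in Theorem \ref{thm:ladder} have small probabilities, but they are long, since their matrices surround $J$. The failure to identify displayed quartets in case (2) of Theorem \ref{thm:dichotomy} does not depend on this. The map $\varphi_{N_1}$ is a submersion on a dense open set, which includes continuous-time parameters with all edges as short as we like. Add an edge of small probability from the pendant edge of leaf $1$ to that of leaf $3$. By the implicit function theorem, the new network shares an open set of distributions with $N_1$, and only the new network displays $13|24$.

Our proof that two different \emph{circular orders} share an open set does use long transfer edges. We do not know whether inequalities can recover the circular order under GMM when all paths from the root to the leaves are short. Theorem \ref{thm:ideal} shows that polynomial equations cannot.

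\end{document}
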